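# CAR: Exact FCR Control for Online Selective Conformal Prediction at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction intervals that are reported only at adaptively selected times of a data stream. The CAP algorithm of Bao, Huo, Ren and Zou controls the real-time false coverage-statement rate (FCR) for decision-driven selection, but may discard every calibration point. For selection with symmetric thresholds, its FCR bound needs stability and density assumptions and carries an error term.

We remove these limitations with CAR (**C**alibration **A**fter **R**eplay). Given the number $N_T$ of intervals reported by time $T$, the number of errors of CAR is exactly $\mathrm{Binomial}(N_T,\alpha)$. Its FCR is therefore at most $\alpha$ at every horizon, and its selection-conditional coverage is exactly $1-\alpha$.

For every decision-driven rule and every symmetric rule, the calibration weights of CAR are within total expected Kullback–Leibler divergence $\log(T+1)$ of uniform weights on all points that pass the rule. For symmetric thresholds, every procedure that controls the FCR needs a correction of this order in the worst case. We also show that CAP itself is exact for quantile thresholds, while its worst-case FCR over symmetric thresholds is $(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$.

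## 1 Introduction

Conformal prediction attaches a valid prediction interval (PI) to any fitted model when the data are exchangeable (Vovk et al., 2005). In screening tasks, a PI is wanted only for units that look promising when they arrive. The selected units are not a typical sample, and the criterion for selecting them changes as data accumulate. Both effects can destroy coverage.

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ for $i\ge 1-n$, where the first $n\ge0$ points are initial labeled data. At time $t\ge1$ the analyst knows all earlier pairs and $X_t$, and makes a decision $S_t\in\{0,1\}$. If $S_t=1$, a PI $\mathcal I_t$ is reported for $Y_t$. Put $N_T=\sum_{t=1}^TS_t$. Following Benjamini and Yekutieli (2005) and Weinstein and Ramdas (2020), define

$$
\mathrm{FCP}(T)=\frac{\sum_{t=1}^TS_t\mathbb 1\{Y_t\notin\mathcal I_t\}}{1\vee N_T},\qquad \mathrm{FCR}(T)=\mathbb E[\mathrm{FCP}(T)].
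$$

For $\alpha\in(0,1)$, the goals are $\mathrm{FCR}(T)\le\alpha$ for all $T$, and selection-conditional coverage (SCC), $\mathbb P(Y_t\in\mathcal I_t\mid S_t=1)\ge1-\alpha$ for all $t$.

Bao et al. (2025) proposed calibration after adaptive pick (CAP) for two classes of rules. Their results leave a gap in each class.

- For *decision-driven* rules, their Theorem 3 achieves both goals with an adaptive pick of calibration points, which can be empty. Their larger nonadaptive pick is valid only up to an error term (their Theorem 2).
- For *symmetric thresholds*, their Theorem 4 gives SCC. Their Theorem 5 bounds the FCR by roughly $\alpha\{1+\mathbb E[\epsilon(T)/N_T]\}$. It assumes a bounded density and a stable threshold, and $\epsilon(T)$ is at least of order $\log(T+n)$.

### 1.1 Our approach: calibration after replay (CAR) on historical data

CAR replays the selection rule on reorderings of the observed data. It keeps the reorderings that reproduce the current decision, the number of selections, and any further memory that the rule carries forward. Each point is weighted by how often it comes last in these reorderings. We obtain the following results.

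1. **An exact law.** Given $N_T$, the errors at the selected times are i.i.d. Bernoulli$(\alpha)$ (Theorem 1). Only exchangeability is assumed. For symmetric thresholds, this removes both assumptions and the error term of the CAP bound.
2. **Efficiency for every decision-driven rule.** The total expected divergence between the CAR weights and the nonadaptive pick is at most $\log\{1+T/(n+1)\}$. CAR also satisfies an oracle inequality, with no condition on the complexity or stability of the rule (Theorem 2).
3. **An optimal correction for symmetric rules.** The total expected divergence from CAP is at most the entropy of $N_T$ (Theorem 3). Measured by squared changes of the nominal level, the resulting order $\log T$ cannot be improved (Theorem 5).
4. **The FCR of CAP itself.** CAP needs no correction for quantile thresholds. For other symmetric thresholds, its FCR can exceed $19\%$ at nominal level $10\%$. We determine the worst case to first order as $\alpha\to0$ (Theorem 4).

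### 1.2 Outline

Section 2 presents the algorithm, its validity and earlier work. Sections 3 and 4 treat decision-driven and symmetric selection. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Online selective conformal prediction

### 2.1 Algorithmic structure of CAR

Let $\widehat\mu$ be a pre-trained model, $R(x,y)=|y-\widehat\mu(x)|$, and $R_i=R(Z_i)$. Write $\mathcal J_t=\{1-n,\dots,t\}$, and let $B_t$ be the bag (multiset) of $(Z_s)_{s\in\mathcal J_t}$. Training data independent of the stream are treated as fixed.

**Definition 1.** A *selection rule with memory* consists of known measurable maps $\Pi_t,\Gamma_t$ such that

$$
S_t=\Pi_t(X_t;B_{t-1},N_{t-1},M_{t-1}),\qquad M_t=\Gamma_t(Z_t;B_{t-1},N_{t-1},M_{t-1}).
$$

The memory $M_t$ takes values in a standard Borel space, and $M_0$ is constant. The rule is:

- *decision-driven* if $M_t=(S_1,\dots,S_t)$ and $\Pi_t$ ignores the bag;
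- *count-symmetric* if it has no memory, so that $S_t=\Pi_t(X_t;B_{t-1},N_{t-1})$;
- *symmetric* if $S_t=\Pi_t(X_t;B_{t-1})$;
- *covariate-based* if the maps ignore all labels.

The symmetric thresholds of Bao et al. (2025) are the symmetric rules $S_t=\mathbb 1\{V_t\le\mathcal A_t(\{V_s\}_{s<t})\}$, where $V_s=V(X_s)$ and $\mathcal A_t$ is permutation invariant.

For a sequence $z=(z_s)_{s\in\mathcal J_t}$, let $h_t(z)$ be the value of $(S_t,N_t,M_t)$ obtained by running the rule on $z$. For a permutation $\pi$ of $\mathcal J_t$, put $z_\pi=(z_{\pi(s)})_{s\in\mathcal J_t}$. With $Z=(Z_s)_{s\in\mathcal J_t}$, define the *replay weights*

$$
\mathcal P_t=\{\pi:h_t(Z_\pi)=h_t(Z)\},\qquad w_{t,s}=\frac{|\{\pi\in\mathcal P_t:\pi(t)=s\}|}{|\mathcal P_t|}. \tag{1}
$$

Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of the data. For a probability vector $v$ on $\mathcal J_t$, put

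$$
p_t(y;v)=U_tv_t+\sum_{s<t}v_s\big[\mathbb 1\{R_s>R(X_t,y)\}+U_t\mathbb 1\{R_s=R(X_t,y)\}\big]. \tag{2}
$$

> **Algorithm 1 (CAR).** For $t=1,2,\dots$:
> 1. Observe $X_t$ and compute $S_t$.
> 2. If $S_t=1$, compute $w_t$ from (1) and report $\mathcal I_t^{\rm CAR}=\{y:p_t(y;w_t)>\alpha\}$.
> 3. Observe $Y_t$ and update $(B_t,N_t,M_t)$.

For covariate-based rules, $w_t$ does not involve $Y_t$, and the output is an interval centered at $\widehat\mu(X_t)$. For other rules, (1) is evaluated with each candidate $y$ in place of $Y_t$. In the statements below, $w_t$ denotes the weights at the true label.

**Theorem 1.** *Suppose the data are exchangeable and the rule is as in Definition 1. For every $T$, conditionally on $N_T$, the values $p_t(Y_t;w_t)$ at the selected times $t\le T$ are i.i.d. uniform. In particular,*

$$
\sum_{t=1}^TS_t\mathbb 1\{Y_t\notin\mathcal I_t^{\rm CAR}\}\ \Big|\ N_T\ \sim\ \mathrm{Binomial}(N_T,\alpha).
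$$

*Moreover, for all $T$ and all $t$ with $\mathbb P(S_t=1)>0$, CAR satisfies*

$$
\mathrm{FCR}(T)=\alpha\,\mathbb P(N_T\ge1),\qquad \mathbb P(Y_t\in\mathcal I_t\mid S_t=1)=1-\alpha. \tag{3}
$$

**Remark 2.1.** Setting $U_t=1$ enlarges every PI, and so gives a deterministic procedure with FCR and SCC control. Theorem 1 also holds, with the same proof, for any score $R(z;B_t)$. The model may therefore be refitted online, as in full conformal prediction.

The conditioning in (1) is forced if (3) is to hold however the rule continues. Call a procedure *nonanticipating* if $\mathcal I_t$ depends only on $(\Pi_j,\Gamma_j)_{j\le t}$, the data observed before $Y_t$, and independent randomization.

**Proposition 1.** *Let the data be i.i.d. Suppose a nonanticipating procedure satisfies (3) for a given rule, and for every rule obtained from it by replacing one map $\Pi_j$. Then, for all $t$,*

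$$
\mathbb P(Y_t\notin\mathcal I_t\mid B_t,S_t,N_t,M_t)=\alpha\quad\text{a.s. on }\{S_t=1\}.
$$

An arbitrary rule fits Definition 1 if $M_t$ stores the whole ordered history. Proposition 1 then says that coverage must be independent of all the data, given selection. Thus no informative procedure attains the equalities (3) for all rules. The question is what they cost for the rules of interest.

To measure this cost, let $u_t$ be the uniform distribution on

$$
\mathcal C_t=\{s\in\mathcal J_t:\Pi_t(X_s;B_t\setminus Z_s,N_{t-1},M_{t-1})=S_t\},
$$

and put $\mathcal I_t^{\rm pick}(\beta)=\{y:p_t(y;u_t)>\beta\}$ for $\beta\in\mathbb R$. When $S_t=1$, the set $\mathcal C_t\setminus\{t\}$ is the nonadaptive pick of CAP for decision-driven rules, and its swapping pick for symmetric thresholds. With $U_t=1$, $\mathcal I_t^{\rm pick}(\alpha)$ is exactly the corresponding CAP interval.

Let $\delta_t$ be the total variation distance between $w_t$ and $u_t$. The coefficients of $v$ in (2) lie in $[0,1]$. Together with Pinsker's inequality, this gives, for covariate-based rules,

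$$
\mathcal I_t^{\rm pick}(\alpha+\delta_t)\subseteq\mathcal I_t^{\rm CAR}\subseteq\mathcal I_t^{\rm pick}(\alpha-\delta_t),\qquad \delta_t^2\le\tfrac12\mathrm{KL}(w_t\|u_t). \tag{4}
$$

### 2.2 Related work

Offline selective conformal prediction was developed by Bao et al. (2024), Gazin et al. (2025), and Jin and Ren (2025). Jin and Ren obtain offline FCR control by conditioning on the size of the selected set. Our use of $N_t$ is an online counterpart of that idea, in a setting where the final number of selections is unknown when a PI is issued.

For streams, LORD-CI (Weinstein and Ramdas, 2020) and e-LOND-CI (Xu and Ramdas, 2024) control the FCR by lowering the miscoverage levels of marginal intervals. Sale and Ramdas (2025) found an error in an early version of CAP and proposed EXPRESS, whose calibration set is contained in the corrected adaptive pick. Humbert et al. (2025) extend the feedback method of Gibbs and Candès (2021), and obtain FCP and conditional error bounds with remainder terms.

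The closest work is PEMI (Zheng and Jin, 2026), which attains SCC for arbitrary rules by calibrating on permutations that preserve selection. It attains FCR control by preserving the whole decision path, under an additional conditional independence condition.

The weights (1) follow that construction. For decision-driven rules, CAR *is* the path-preserving version of PEMI with all permutations. In that case, our contributions are the binomial law and Theorem 2. For symmetric rules, we show that preserving only the count suffices at every horizon. This costs $\log T$, whereas preserving the path can cost order $T$ (Remark 4.1).

The independence in Theorem 1 uses the backward argument of Vovk (2002): the summary $(B_t,h_t)$ is an online compression model in the sense of Vovk et al. (2005). Our main new tool is an entropy identity for the weights (Lemma A.3), which telescopes over time.

**Table 1.** Finite-sample guarantees of online selective methods.

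| Method | Selection rules | Guarantee |
|---|---|---|
| LORD-CI | Decision-driven | FCR |
| e-LOND-CI | Arbitrary | FCR |
| CAP, EXPRESS | Decision-driven | FCR and SCC |
| CAP | Symmetric thresholds | SCC; approximate FCR under stability |
| PEMI | Arbitrary | SCC; FCR under an extra condition |
| CAR | Decision-driven or symmetric | FCR, SCC, binomial law, logarithmic cost |

## 3 CAR for decision-driven selection

Write $\Pi_t(\cdot)$ for the rule in force at time $t$, which is a function of past decisions. Let $Z'=(X',Y')$ be a fresh observation. If the residuals have a continuous distribution, let $r_t^*$ be the smallest $r$ with

$$
\mathbb P\{R(Z')>r\mid \Pi_t(X')=1,\ S_1,\dots,S_{t-1}\}=\alpha .
$$

Set $r_t^*=0$ if selection has conditional probability zero. An oracle who knows the data distribution would report $\mathcal I_t^*=\widehat\mu(X_t)\pm r_t^*$.

**Theorem 2.** *Suppose the data are i.i.d. and the rule is decision-driven. Let $\ell_T=\log\{1+T/(n+1)\}$. Then*

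$$
\sum_{t=1}^T\mathbb E\big[S_t\,\mathrm{KL}(w_t\|u_t)\big]\le\ell_T. \tag{5}
$$

*If the residuals have a continuous distribution, then also*

$$
\mathbb E\Big[\sum_{t=1}^TS_t\mathbb 1\{Y_t\in\mathcal I_t^{\rm CAR}\,\triangle\,\mathcal I_t^*\}\Big]\le\sqrt{\ell_T\,\mathbb E[N_T]}. \tag{6}
$$

*If $\Pi_t$ depends on past decisions only through $N_{t-1}$, both bounds also hold for CAR run without memory.*

By (4) and (5), CAR lies between nonadaptive-pick intervals whose levels satisfy $\sum_{t\le T}\mathbb E[S_t\delta_t^2]\le\ell_T/2$. The left side of (6) counts the reports at which CAR and the oracle disagree about covering the label. For fixed $n$, it is already of order $\sqrt T$ for ordinary conformal prediction with no selection.

**Remark 3.1.** The adaptive pick of CAP satisfies no bound like (6). It keeps a point $s$ only if $\Pi_i(X_s)=\Pi_i(X_t)$ for all $1\le i<t$ with $\Pi_t(X_i)=1$.

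Let $X$ be uniform on $(0,1)$, and let $\Pi_t(x)$ be the $t$-th binary digit of $x$. The number of constraints is Binomial$(t-1,1/2)$, and each holds independently with probability $1/2$. The pick is therefore nonempty with probability at most $(n+t-1)(3/4)^{t-1}$. By the Borel–Cantelli lemma, CAP and EXPRESS report $\mathbb R$ at all but finitely many selections. They disagree with the oracle about $\alpha T/2$ times, against $O(\sqrt{T\log T})$ for CAR.

## 4 CAR for selection with symmetric rules

### 4.1 The cost of exact FCR control

For a count-symmetric rule and $0\le k\le t-1$, define the empirical selection rate

$$
\lambda_t(k)=\frac1{n+t}\sum_{s\in\mathcal J_t}\Pi_t(X_s;B_t\setminus Z_s,k).
$$

Put $\kappa_t=\{\lambda_t(N_t-1)-\lambda_t(N_t)\}_+$ if $1\le N_t\le t-1$, and $\kappa_t=0$ otherwise. This is the drop in the selection rate caused by one more past selection. Let $H$ denote Shannon entropy in nats.

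**Theorem 3.** *Suppose the data are exchangeable and the rule is count-symmetric. Then*

$$
\sum_{t=1}^T\mathbb E\big[S_t\,\mathrm{KL}(w_t\|u_t)\big]\le H(N_T)+\sum_{t=1}^T\mathbb E[\kappa_t].
$$

*If the rule is symmetric, or more generally nondecreasing in the count, then $\kappa_t=0$ and the right side is at most*

$$
\min\big\{\log(T+1),\ 1+\log(1+\mathbb E[N_T])\big\}.
$$

Hence, for every symmetric threshold, CAR lies between CAP intervals of levels $\alpha\pm\delta_t$, where

$$
\sum_{t=1}^T\mathbb E[S_t\delta_t^2]\le\tfrac12\log(T+1). \tag{7}
$$

**Remark 4.1.** Preserving the whole decision path can be much more expensive. Let the $X_i$ be fair coins, and select when $\sum_{s\le t}X_s$ is even. This rule is symmetric, and $u_t$ is uniform on all points. Since $(S_{t-1},S_t)$ determines $X_t$, path-preserving weights vanish on about half of the points. Their divergence from $u_t$ is asymptotically at least $\log2$ per selection.

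The count takes few values, which makes sampling feasible. Fix an integer $L\ge0$. When $S_t=1$, draw uniform permutations until $L_t=L+N_t$ of them, say $\pi_1,\dots,\pi_{L_t}$, fall in $\mathcal P_t$. Then replace $w_t$ by

$$
\widehat w_{t,s}=\frac{\mathbb 1\{s=t\}+\sum_{l=1}^{L_t}\mathbb 1\{\pi_l(t)=s\}}{L_t+1}.
$$

**Proposition 2.** *For exchangeable data and a covariate-based count-symmetric rule, the sampled version of CAR satisfies Theorem 1 exactly. Its expected number of replays at time $t$ is at most $t(L+t)$. The inclusions in (4) hold with random variables $\widehat\delta_t$ satisfying*

$$
\sum_{t=1}^T\mathbb E[S_t\widehat\delta_t^{\,2}]\le2\sum_{t=1}^T\mathbb E[S_t\delta_t^2]+8(1+\log T).
$$

### 4.2 The FCR of CAP and optimality of the correction

In this subsection, CAP means the interval $\mathcal I_t^{\rm pick}(\alpha)$.

**Theorem 4.** *Suppose the data are exchangeable and the rule is symmetric.*

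1. *If the $V_s$ are a.s. distinct and each $S_t$ is a function of the rank of $V_t$ in $(V_s)_{s\in\mathcal J_t}$, then $w_t=u_t$. Hence CAP satisfies Theorem 1.*
2. *In general, CAP satisfies $\mathrm{FCR}(T)\le\alpha+\alpha\log(1/\alpha)$. For every integer $m\ge1$, it also satisfies*
$$
|\mathrm{FCR}(T)-\alpha\mathbb P(N_T\ge1)|\le2\sqrt{\alpha(1-\alpha)/m}+\mathbb P(1\le N_T<m).
$$
3. *The supremum of the FCR of CAP over i.i.d. data, symmetric thresholds and horizons is at least*
$$
\frac{\alpha(1+\alpha)\{\log(1/\alpha)-1+\alpha\}}{(1-\alpha)^2}.
$$

*The upper bounds on the FCR, and part 3, remain true with $U_t=1$.*

Part 1 covers any threshold that is an order statistic of past scores. For this case, Proposition 4 of Bao et al. (2025) leaves a relative error of order $\log^2(T+n)/N_T$.

At $\alpha=0.1$, parts 2 and 3 place the worst-case FCR between $0.190$ and $0.331$. As $\alpha\to0$, both bounds are $(1+o(1))\alpha\log(1/\alpha)$. The threshold used for part 3 is unstable, so there is no conflict with Theorem 5 of Bao et al. The expression $\alpha+\alpha\log(1/\alpha)$ also appears in the FDR-linking theorem of Su (2018).

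The last theorem shows that the rate $m^{-1/2}$ in part 2 and the order $\log T$ in (7) are both sharp.

**Theorem 5.** *Let $a=\min(\alpha,1-\alpha)$. There are an i.i.d. distribution and a symmetric threshold rule, with $n=0$ and $N_T\ge T/2$, for which the following hold.*

1. *CAP has $\mathrm{FCR}(T)\ge\alpha+a/(300\sqrt T)$ for all $T\ge3$.*
2. *Suppose a procedure has $\mathrm{FCR}(T)\le\alpha$ for all $T$. Suppose also that $\mathcal I_t\subseteq\mathcal I_t^{\rm pick}(\alpha-d_t)$, where $d_t\ge0$ may depend on all data and randomization available before $Y_t$. Then, for an absolute constant $c>0$,*
$$
\liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\mathbb E[S_td_t^2]\ge ca^2 .
$$

## 5 Conclusion

For every decision-driven or symmetric rule, exact FCR control, exact SCC and a binomial error law can be obtained together at a total cost that is logarithmic in the horizon. For symmetric thresholds, this order is optimal.

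Some limitations remain. For rules that use the whole decision path, the weights are ratios of permanents, and Proposition 2 does not apply. Label-dependent rules require a computation for each candidate label. A sliding window keeps the order of recent points in memory, which makes CAR uninformative. Finally, our results are theoretical and do not cover distribution shift.

## Appendix A. Preliminaries

For the analysis, $w_t$ and $u_t$ are defined at all times, including those with $S_t=0$. We abbreviate $h_t=h_t(Z)$. Let $Q_t$ be the distribution that puts mass $w_{t,s}$ at $Z_s$. It is a function of $(B_t,h_t)$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let the data be exchangeable. Given $B_t$, $h_t$ and $(Z_j,U_j)_{j>t}$, the sequence $Z$ is distributed as $Z_\pi$ with $\pi$ uniform on $\mathcal P_t$. Under this conditioning, $Z_t\sim Q_t$ and $p_t(Y_t;w_t)$ is uniform on $(0,1)$. The same holds if $h_t$ is replaced by any other statistic of $Z$, both here and in (1).*

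*Proof.* Given the bag and the future, $Z$ is a uniformly random ordering of the bag. Conditioning this finite distribution on $h_t$ restricts it to the orderings with the observed value. Thus $Z_t\sim Q_t$.

Given $R_t=r$, the p-value is uniform on the interval from $Q_t(R>r)$ to $Q_t(R\ge r)$. These intervals partition $(0,1)$ up to endpoints, and each is chosen with probability equal to its length. ∎

**Lemma A.2.** *Let $\mathcal G_1\supseteq\dots\supseteq\mathcal G_T$ be $\sigma$-fields. Suppose that:*

- *$S_t$ and an integer $\nu_t$ are $\mathcal G_t$-measurable;*
- *$t\mapsto\nu_t$ is a bijection from the selected times $t\le T$ to $\{1,\dots,N_T\}$;*
- *$p_t$ is uniform given $\mathcal G_t$, and is $\mathcal G_{t-1}$-measurable for $t\ge2$.*

*Put $P_{\nu_t}=p_t$ for selected $t$, and let $P_j$ for $j>N_T$ be fresh independent uniforms. Then $P_1,P_2,\dots$ are i.i.d. uniform and independent of $\mathcal G_T$.*

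*Proof.* Take $k\ge T$ and bounded measurable functions $g_1,\dots,g_k$ with $\int_0^1g_j=1$. Put

$$
\Lambda_t=\prod_{t\le j\le T:\,S_j=1}g_{\nu_j}(p_j),\qquad\Lambda_{T+1}=1 .
$$

The variables $\Lambda_{t+1}$, $S_t$ and $\nu_t$ are $\mathcal G_t$-measurable, so $\mathbb E[\Lambda_t\mid\mathcal G_t]=\Lambda_{t+1}$. Iterating gives $\mathbb E[\Lambda_1\mid\mathcal G_T]=1$.

Integrating out the fresh uniforms yields $\mathbb E[\prod_{j\le k}g_j(P_j)\mid\mathcal G_T]=1$. Taking the $g_j$ to be normalized indicators of intervals proves the claim. ∎

**Lemma A.3.** *Let the data be exchangeable and the rule be decision-driven or count-symmetric. With $A_t=(N_t,M_t)$,*

$$
\mathbb E\,\mathrm{KL}(w_t\|u_t)=H(S_t,A_t\mid B_t)-H(A_{t-1}\mid B_{t-1})+\mathbb E\log\frac{|\mathcal C_t|}{n+t}.
$$

*Proof.* In both classes, $h_t=(S_t,A_t)$ determines $A_{t-1}$. Every $\pi\in\mathcal P_t$ therefore reproduces $A_{t-1}$ and $S_t$, so $\pi(t)\in\mathcal C_t$. Thus $w_t$ is supported on $\mathcal C_t$. Also, $|\mathcal C_t|$ is a function of $(B_t,h_t)$.

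For $\pi\in\mathcal P_t$, composition of permutations gives $w_{t,t}(Z_\pi)=w_{t,\pi(t)}(Z)$. By Lemma A.1,

$$
\mathbb E\big[\log(|\mathcal C_t|w_{t,t})\mid B_t,h_t\big]=\sum_sw_{t,s}\log(|\mathcal C_t|w_{t,s})=\mathrm{KL}(w_t\|u_t). \tag{A.1}
$$

Let $\rho$ be the conditional probability, given $B_t$, of the observed value of $h_t$. Let $\rho'$ be the conditional probability, given $B_{t-1}$, of the observed value of $A_{t-1}$. Then $|\mathcal P_t|=(n+t)!\,\rho$.

A permutation that fixes $t$ leaves $B_{t-1}$ and $Z_t$ unchanged. It therefore belongs to $\mathcal P_t$ if and only if it reproduces $A_{t-1}$. There are $(n+t-1)!\,\rho'$ such permutations, so

$$
w_{t,t}=\frac{\rho'}{(n+t)\rho}.
$$

Substitute this into (A.1) and take expectations, using $-\mathbb E\log\rho=H(S_t,A_t\mid B_t)$ and $-\mathbb E\log\rho'=H(A_{t-1}\mid B_{t-1})$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal G_t=\sigma(B_t,h_t,(Z_j,U_j)_{j>t})$ and $p_t=p_t(Y_t;w_t)$. By Definition 1, $(B_{t+1},h_{t+1})$ is a function of $(B_t,h_t,Z_{t+1})$. Hence $\mathcal G_{t+1}\subseteq\mathcal G_t$.

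The variable $p_{t+1}$ is a function of $(B_{t+1},h_{t+1},Z_{t+1},U_{t+1})$, so it is $\mathcal G_t$-measurable. By Lemma A.1, $p_t$ is uniform given $\mathcal G_t$. Since $S_t$ is $\mathcal G_t$-measurable and an error means $p_t\le\alpha$, the SCC identity follows.

Apply Lemma A.2 with $\nu_t=N_t$. Because $N_T$ is $\mathcal G_T$-measurable, it is independent of $(P_j)_{j\ge1}$. This proves the conditional law and the FCR identity. ∎

### A.3 Proof of Proposition 1

Put $\Sigma_t=(B_t,N_t,M_t)$, $\xi_t=S_t(\mathbb 1\{Y_t\notin\mathcal I_t\}-\alpha)$, and $W_t=\sum_{j\le t}\xi_j$. The identities (3) say that $\mathbb E[W_t/(1\vee N_t)]=0$ and $\mathbb E\xi_t=0$ for all $t$.

Fix $k\ge1$ and an event $E\in\sigma(\Sigma_t)$ contained in $\{N_t=k\}$. Replace $\Pi_{t+1}$ so that $S_{t+1}=\mathbb 1_E$. The procedure is nonanticipating, so $W_t$ is unchanged. Subtracting the FCR identities at times $t+1$ and $t$ gives

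$$
0=\Big(\frac1{k+1}-\frac1k\Big)\mathbb E[W_t\mathbb 1_E]+\frac{\mathbb E\xi_{t+1}}{k+1}.
$$

Thus $\mathbb E[W_t\mathbb 1_E]=0$. Since $W_t=0$ when $N_t=0$, we obtain $\mathbb E[W_t\mid\Sigma_t]=0$ for every $t$.

Next, $Z_t$ is independent of $(W_{t-1},\Sigma_{t-1})$, so $\mathbb E[W_{t-1}\mid\Sigma_{t-1},Z_t]=0$. As $\Sigma_t$ is a function of $(\Sigma_{t-1},Z_t)$, it follows that $\mathbb E[W_{t-1}\mid\Sigma_t]=0$. Therefore $\mathbb E[\xi_t\mid\Sigma_t]=0$, which is the claim. ∎

## Appendix B. Proofs for decision-driven selection

The next lemma adapts the usual risk calculation for Laplace's add-one estimator to a partition chosen from past data.

**Lemma B.1.** *Let the data be i.i.d., and let $c_t$ be a measurable partition of the sample space into $k$ cells, determined by $(Z_s)_{s<t}$. Let $q$ be the population probability of the cell containing $Z_t$. Let $m$ be the number of points $Z_s$, $s\in\mathcal J_t$, in that cell. Then*

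$$
\mathbb E\log\frac m{(n+t)q}\le(k-1)\log\frac{n+t+1}{n+t}.
$$

*Proof.* Condition on the past, and let $b_j$ be the number of past points in cell $j$. Summing over the cells of positive probability, the conditional mean of $m/q$ is at most $\sum_j(b_j+1)=n+t-1+k$. By Jensen's inequality, the left side is at most $\log\{1+(k-1)/(n+t)\}$. Bernoulli's inequality finishes the proof. ∎

### B.1 Proof of Theorem 2

**The divergence bound.** Let $q_t$ be the conditional probability of the observed decision $S_t$ given the earlier decisions. By independence, it is the population probability of $\{x:\Pi_t(x)=S_t\}$.

Here $A_t$ is equivalent to $(S_1,\dots,S_t)$, so the entropy terms in Lemma A.3 telescope to $H(A_T\mid B_T)$. By the chain rule,

$$
H(A_T\mid B_T)\le H(A_T)=-\sum_{t\le T}\mathbb E\log q_t .
$$

Consequently,

$$
\sum_{t=1}^T\mathbb E\,\mathrm{KL}(w_t\|u_t)\le\sum_{t=1}^T\mathbb E\log\frac{|\mathcal C_t|}{(n+t)q_t}. \tag{B.1}
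$$

Lemma B.1 with $k=2$ bounds the right side by $\ell_T$. Divergences are nonnegative, so (5) follows.

**The oracle bound.** Partition the sample space into

$$
\{\Pi_t=0\},\qquad\{\Pi_t=1,\ R\le r_t^*\},\qquad\{\Pi_t=1,\ R>r_t^*\}.
$$

This partition is determined by the past decisions, and hence also by $h_t$. For the cell containing $Z_t$, let $q_t'$ be its population probability, $m_t'$ its number of points among $(Z_s)_{s\in\mathcal J_t}$, and $\omega_t$ its $Q_t$-mass. Put $\gamma_t=Q_t(R>r_t^*)$, and let $\mathrm{kl}$ denote the divergence between Bernoulli distributions.

If $S_t=0$, then $\omega_t=1$ and $q_t'=q_t$. If $S_t=1$, the two selected cells have $Q_t$-masses $1-\gamma_t$ and $\gamma_t$, and population probabilities $(1-\alpha)q_t$ and $\alpha q_t$. Since $Z_t\sim Q_t$ given $(B_t,h_t)$,

$$
\mathbb E[S_t\,\mathrm{kl}(\gamma_t,\alpha)]=\mathbb E\log\frac{\omega_tq_t}{q_t'}
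=\mathbb E\log\frac{\omega_t}{m_t'/|\mathcal C_t|}+\mathbb E\log\frac{m_t'q_t}{|\mathcal C_t|q_t'}.
$$

The first term on the right is the expected divergence between the cell probabilities under $w_t$ and under $u_t$. By data processing, it is at most $\mathbb E\,\mathrm{KL}(w_t\|u_t)$. Summing, and using (B.1) and then Lemma B.1 with $k=3$,

$$
\sum_{t=1}^T\mathbb E[S_t\,\mathrm{kl}(\gamma_t,\alpha)]\le\sum_{t=1}^T\mathbb E\log\frac{m_t'}{(n+t)q_t'}\le2\ell_T .
$$

Pinsker's inequality gives

$$
\sum_{t=1}^T\mathbb E[S_t(\gamma_t-\alpha)^2]\le\ell_T. \tag{B.2}
$$

Let $p_t=p_t(Y_t;w_t)$. If $R_t>r_t^*$, then $p_t\le\gamma_t$. If $R_t\le r_t^*$, then $p_t\ge\gamma_t$. Given $(B_t,h_t)$, the variable $p_t$ is uniform and $\gamma_t$ is fixed. Up to a null set, the oracle therefore errs exactly when $p_t\le\gamma_t$, while CAR errs exactly when $p_t\le\alpha$.

The left side of (6) thus equals $\sum_t\mathbb E[S_t|\gamma_t-\alpha|]$. The Cauchy–Schwarz inequality and (B.2) prove (6).

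**Rules that use only the count.** Let $\bar Q_t$ be the replay distribution without memory. By Lemma A.1 and the tower property,

$$
\bar Q_t=\mathbb E[Q_t\mid B_t,S_t,N_t].
$$

Both $r_t^*$ and the distribution induced by $u_t$ on the bag are functions of $(B_t,S_t,N_t)$. Identical observations receive equal weights, so divergences between weight vectors equal those between the induced distributions.

By conditional Jensen's inequality, replacing $Q_t$ by $\bar Q_t$ cannot increase the left side of (5) or (B.2). The passage from (B.2) to (6) is unchanged. ∎

## Appendix C. Proofs for selection with symmetric rules

### C.1 Proof of Theorem 3

Let $\eta_t$ be the conditional probability of the observed $S_t$ given $(B_t,N_t)$. The chain rule gives $H(S_t,N_t\mid B_t)=H(N_t\mid B_t)-\mathbb E\log\eta_t$. Summing the identity of Lemma A.3,

$$
\sum_{t=1}^T\mathbb E\,\mathrm{KL}(w_t\|u_t)=H(N_T\mid B_T)+\sum_{t=1}^T\mathbb E\log\frac{|\mathcal C_t|}{(n+t)\eta_t}.
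$$

The ratio $|\mathcal C_t|/(n+t)$ equals $\lambda_t(N_t-1)$ if $S_t=1$, and $1-\lambda_t(N_t)$ if $S_t=0$. For $1\le N_t\le t-1$, it follows that

$$
\mathbb E\Big[\frac{|\mathcal C_t|}{(n+t)\eta_t}\ \Big|\ B_t,N_t\Big]\le\lambda_t(N_t-1)+1-\lambda_t(N_t)\le1+\kappa_t .
$$

If $N_t\in\{0,t\}$, then $\eta_t=1$ and the conditional mean is at most $1$. By Jensen's inequality, the $t$-th logarithmic term is at most $\mathbb E\kappa_t$. Also $H(N_T\mid B_T)\le H(N_T)$, which proves the first bound.

Finally, $N_T$ takes at most $T+1$ values. Among distributions on the nonnegative integers with mean $\mu$, the geometric distribution maximizes entropy. Its entropy is $\log(1+\mu)+\mu\log(1+1/\mu)\le1+\log(1+\mu)$. ∎

### C.2 Proof of Proposition 2

**Validity.** Given the data, the points $Z_{\pi_l(t)}$ are i.i.d. from $Q_t$, independently across selected times. The value $p_t(Y_t;\widehat w_t)$ depends on the draws only through these points. We may therefore realize them as functions of $(B_t,h_t)$ and an independent seed for time $t$.

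Add the seeds of times $j>t$ to $\mathcal G_t$. Given $\mathcal G_t$, on $\{S_t=1\}$, the number $L_t$ is fixed, and $Z_t$ and the $L_t$ sampled points are i.i.d. The randomized rank $p_t(Y_t;\widehat w_t)$ is then uniform. The proof in Section A.2 now applies, keeping the exact p-values at unselected times.

**Number of replays.** Given $B_t$, let $\rho_k$ be the probability that $(S_t,N_t)=(1,k)$. On that event, the expected number of proposals is $(L+k)/\rho_k$. The overall expectation is at most $\sum_{k=1}^t(L+k)\le t(L+t)$.

**Accuracy.** Put $\Delta_t=\sup_y|p_t(y;\widehat w_t)-p_t(y;w_t)|$ and $\widehat\delta_t=\delta_t+\Delta_t$. The inclusions in (4) then hold with $\widehat\delta_t$. Let $R_s^\pm=R_s$ for $s<t$, and $R_t^\pm=\pm\infty$. With $r=R(X_t,y)$,

$$
p_t(y;v)=(1-U_t)\,v\{s:R_s^->r\}+U_t\,v\{s:R_s^+\ge r\}.
$$

The empirical distribution function of $k$ i.i.d. draws satisfies $\mathbb P(\|\widehat F-F\|_\infty>x)\le2e^{-2kx^2}$ (Massart, 1990). Integration gives $\mathbb E\|\widehat F-F\|_\infty^2\le1/k$. The extra atom of $\widehat w_t$ at $t$ changes each probability by at most $1/(L_t+1)$. By Minkowski's inequality,

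$$
\mathbb E[\Delta_t^2\mid\text{data},U_t]\le\big\{L_t^{-1/2}+(L_t+1)^{-1}\big\}^2\le4/L_t .
$$

The claim follows from $\widehat\delta_t^{\,2}\le2\delta_t^2+2\Delta_t^2$ and $\sum_{t\le T:S_t=1}1/L_t\le1+\log T$. ∎

### C.3 Proof of Theorem 4

**Part 1.** The replayed value of $N_{t-1}$ depends only on the relative order of the first $n+t-1$ scores. For each $s$, the permutations with $\pi(t)=s$ realize every such relative order exactly once. The number of them that reproduce $N_{t-1}$ is therefore the same for all $s$. They also reproduce $S_t$ exactly when $s\in\mathcal C_t$. Hence $w_t=u_t$.

**Part 2.** Let $\mathcal G_t=\sigma(B_t,S_t,(Z_j,U_j)_{j>t})$ and $p_t=p_t(Y_t;u_t)$. For a symmetric rule, $u_t$ is the weight vector (1) for the statistic $S_t$. By Lemma A.1, $p_t$ is uniform given $\mathcal G_t$.

Both $S_{t+1}$ and $p_{t+1}$ are functions of $(B_t,Z_{t+1},U_{t+1})$. Thus Lemma A.2 applies with the backward numbering $\nu_t=\sum_{j=t}^TS_j$. Put

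$$
\bar e_k=\frac1k\sum_{j\le k}\mathbb 1\{P_j\le\alpha\}.
$$

Then $\mathrm{FCP}(T)=\bar e_{N_T}$ whenever $N_T\ge1$. The sequence $(\bar e_k)$ is a reverse martingale with mean $\alpha$. Doob's inequalities give

$$
\mathbb P\Big(\sup_k\bar e_k>x\Big)\le\frac\alpha x,\qquad \mathbb E\sup_{k\ge m}(\bar e_k-\alpha)^2\le\frac{4\alpha(1-\alpha)}m .
$$

Integrating $\min(1,\alpha/x)$ over $(0,1)$ proves the first bound. For the second, split $\mathbb E[(\bar e_{N_T}-\alpha)\mathbb 1\{N_T\ge1\}]$ according to whether $N_T\ge m$.

**Part 3.** Take $n=0$, $\widehat\mu=0$, and

$$
X_i\sim\mathrm{Bernoulli}(\theta),\qquad Y_i=X_i+\varepsilon_i,\qquad\varepsilon_i\sim\mathrm{Unif}(0,1),\qquad V_i=-X_i, \tag{C.1}
$$

with all $X_i$ and $\varepsilon_i$ independent. Let $K_t=\sum_{i\le t}X_i$. Fix $0<\theta<\alpha$ and an integer $m\ge1$. Use the symmetric threshold

$$
\mathcal A_t=\begin{cases}-1/2,&K_{t-1}=m-1,\\ \phantom{-}1/2,&K_{t-1}=m,\\ -2,&\text{otherwise.}\end{cases}
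$$

Let $\tau$ and $\tau+G$ be the times of the $m$-th and $(m+1)$-th ones. Then $G$ is geometric on $\{1,2,\dots\}$ with parameter $\theta$, and the selected times are exactly $\tau,\dots,\tau+G$.

At time $\tau$, removing a one from the bag leaves $m-1$ ones, and removing a zero leaves $m$. In both cases the removed point would be selected. Thus $\mathcal C_\tau$ contains all points, and the p-value is at most $m/\tau$. As $m\to\infty$, this ratio tends to $\theta<\alpha$ almost surely. An error therefore occurs at time $\tau$ with probability tending to one.

At time $\tau+G$, the set $\mathcal C_{\tau+G}$ consists of the $m+1$ ones. Given all covariates, the error probability is $\alpha$. If $U_t=1$, it is $\lfloor\alpha(m+1)\rfloor/(m+1)$, which tends to $\alpha$.

Let $T\to\infty$ and then $m\to\infty$. By bounded convergence, the supremum of the FCR is at least

$$
(1+\alpha)\,\mathbb E\frac1{G+1}=(1+\alpha)\frac{\theta\{\log(1/\theta)-1+\theta\}}{(1-\theta)^2}.
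$$

Letting $\theta\uparrow\alpha$ proves part 3. The upper bounds persist with $U_t=1$ because that choice enlarges the intervals. ∎

### C.4 Proof of Theorem 5

Use (C.1) with $\theta=1/2$. Select at every odd time. At even times, select when $K_t\ge t/2$, that is, when $V_t\le K_{t-1}-t/2$. This is a symmetric threshold rule with $N_T\ge T/2$. Each decision is a function of $B_t$, so $u_t$ is uniform on all $t$ points. Write $p_t=p_t(Y_t;u_t)$ and $\theta_t=K_t/t$.

**Part 1.** Given all covariates, $p_t$ is uniform on $(0,\theta_t)$ if $X_t=1$, and on $(\theta_t,1)$ if $X_t=0$. Checking the cases $\theta_t\ge\alpha$ and $\theta_t<\alpha$ gives

$$
\mathbb P(p_t\le\alpha\mid X_1,X_2,\dots)-\alpha=g(\theta_t)(X_t-\theta_t),\qquad g(x)=\min\Big\{\frac\alpha x,\frac{1-\alpha}{1-x}\Big\}\ge a .
$$

Therefore

$$
\mathrm{FCR}(T)-\alpha=\sum_{t=1}^T\mathbb E\Big[S_t\,g(\theta_t)\frac{X_t-\theta_t}{N_T}\Big]. \tag{C.2}
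$$

Let $\mathcal K_t=\sigma(K_t,X_{t+1},X_{t+2},\dots)$, so that $\mathbb E[X_t\mid\mathcal K_t]=\theta_t$. We claim that if $\psi(K_1,\dots,K_T)$ is nonincreasing in each of $K_1,\dots,K_{t-1}$, then

$$
\mathbb E[(X_t-\theta_t)\psi\mid\mathcal K_t]\ge0. \tag{C.3}
$$

The left side is zero if $\theta_t\in\{0,1\}$. Otherwise it equals

$$
\theta_t(1-\theta_t)\big\{\mathbb E[\psi\mid\mathcal K_t,X_t=1]-\mathbb E[\psi\mid\mathcal K_t,X_t=0]\big\}.
$$

Given $\mathcal K_t$ and $X_t=1$, the earlier ones occupy a uniform subset of $\{1,\dots,t-1\}$ of size $K_t-1$. Adding one further position uniformly at random produces their law given $X_t=0$. This can only increase $K_1,\dots,K_{t-1}$, which proves (C.3).

The count $N_T$ is nondecreasing in each $K_s$, and $S_tg(\theta_t)$ is $\mathcal K_t$-measurable. By (C.3) with $\psi=1/N_T$, we may drop the even $t$ in (C.2) and replace $g(\theta_t)$ by $a$ for odd $t$.

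The function $x\mapsto1/x+x/T^2$ is nonincreasing on $(0,T]$. Applying (C.3) with $\psi=1/N_T+N_T/T^2$ then yields

$$
\mathrm{FCR}(T)-\alpha\ge\frac a{T^2}\sum_{t\le T,\ t\text{ odd}}\ \sum_{s=1}^T\mathbb E[(\theta_t-X_t)S_s].
$$

The terms with $s\ge t$ or with $s$ odd vanish, because $S_s$ is then $\mathcal K_t$-measurable. For even $s<t$, we have $\mathbb E[\theta_t-X_t\mid X_1,\dots,X_s]=(K_s-s/2)/t$. Hence

$$
\mathbb E[(\theta_t-X_t)S_s]=\frac{\mathbb E|2K_s-s|}{4t}\ge\frac{\sqrt{s/3}}{4t}.
$$

Here we used $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$ for $W=2K_s-s$, which has $\mathbb EW^2=s$ and $\mathbb EW^4\le3s^2$.

For $t=2j+1$ with $j\ge1$, use $\sum_{i\le j}\sqrt i\ge\frac23j^{3/2}$ and $t\le3j$. The sum over even $s<t$ is then at least $\sqrt{2j/3}/18$. For $T\ge3$, the index $j$ runs up to $\lfloor(T-1)/2\rfloor\ge T/4$. The double sum is therefore at least

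$$
\frac{\sqrt{2/3}}{18}\cdot\frac23\Big(\frac T4\Big)^{3/2}\ge\frac{T^{3/2}}{300}.
$$

This proves part 1.

**Part 2.** Set $d_t=0$ at unselected times, and put $b_t=(\mathbb E d_t^2)^{1/2}$. We may assume every $b_t$ is finite. The procedure errs whenever $S_t=1$ and $p_t\le\alpha-d_t$. Its FCR is at most $\alpha$, so part 1 and $N_T\ge T/2$ imply

$$
\sum_{t=1}^T\mathbb P(\alpha-d_t<p_t\le\alpha)\ge\frac{a\sqrt T}{600},\qquad T\ge3. \tag{C.4}
$$

We now bound each probability in terms of $b_t$. Let $k$ be the number of $s\le t$ with $X_s=X_t$. The $k-1$ earlier noise variables in this class cut $(0,1)$ into spacings of lengths $D_0,\dots,D_{k-1}$, numbered from the top. If $\varepsilon_t$ falls in spacing $j$, then

$$
tp_t=K_t(1-X_t)+j+U_t .
$$

Put $j_0=\min\{k-1,\ \lfloor t\alpha\rfloor-K_t(1-X_t)\}$, which depends only on the covariates. The event in (C.4) requires $j_0-td_t-1<j\le j_0$. Since $d_t$ does not depend on $\varepsilon_t$, the probability of this event given everything except $\varepsilon_t$ is at most $(td_t+2)D^*$, where

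$$
D^*=\max_{1\le l\le j_0+1}\frac1l\sum_{i=0}^{l-1}D_{j_0-i},
$$

and $D^*=0$ if $j_0<0$.

Given the covariates, the spacings are exchangeable with second moment $2/\{k(k+1)\}$. Their running averages form a reverse martingale. By Doob's inequality, the conditional second moment of $D^*$ is at most $8/\{k(k+1)\}$.

Since $k-1\sim\mathrm{Binomial}(t-1,1/2)$,

$$
\mathbb E\frac1{k(k+1)}=\frac{2^{-(t-1)}}{t(t+1)}\sum_{i=0}^{t-1}\binom{t+1}{i+2}\le\frac4{t(t+1)}.
$$

Hence $\mathbb E(tD^*)^2\le32$, and the Cauchy–Schwarz inequality gives

$$
\mathbb P(\alpha-d_t<p_t\le\alpha)\le6(b_t+2/t).
$$

Combining this with (C.4), for all $T$ at least some $T_0(\alpha)$,

$$
\sum_{t=1}^Tb_t\ge\frac{a\sqrt T}{3600}-2(1+\log T)\ge\frac{a\sqrt T}{4000}.
$$

Finally, Hardy's inequality gives

$$
4\sum_{t=1}^Tb_t^2\ge\sum_{j=1}^T\Big(\frac1j\sum_{t\le j}b_t\Big)^2\ge\frac{a^2}{4000^2}\sum_{j=T_0}^T\frac1j .
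$$

Dividing by $\log T$ proves part 2 with $c=8000^{-2}$. ∎
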